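# Square-Root Regret for Long-Memory AutoRegressive Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractionally integrated processes describe rewards whose dependence on the past fades at a polynomial rate. In Long-Memory AutoRegressive Bandits (LM-ARBs), a learner steers an autoregressive process of order $p$ with $n$ actions, and sees it only after fractional differencing of unknown order $d$. The known regret bound grows as $T^{1/2+2d}$ in the horizon $T$, so it is not sublinear for $d\ge 1/4$. We give an optimistic algorithm, `Filter-Bank Upper Confidence Bound (FB-UCB)`, whose regret for every $d\in(-1,1)$ is $\tilde{\mathcal O}\big(\sigma p^{3/2}\sqrt{nT}/(1-\Gamma)\big)$ plus a term polylogarithmic in $T$. Here $\sigma$ is the noise level and $\Gamma<1$ is the stability index. For $d\le1/2$, the same algorithm has regret $\tilde{\mathcal O}(T^{1/2-d})$ on the observed rewards. Lower bounds show that both leading terms are optimal in $T$, $n$, $\sigma$ and $\Gamma$ up to logarithms, even among learners who know $d$. The square-root rate extends to an unknown moving-average factor and to a nonparametric class of memory filters.

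## 1 Introduction

In many sequential decision problems, the effect of an action remains visible long after it is played. The ARFIMA family (Granger and Joyeux [1980], Hosking [1981]) is the standard model for such slow decay. Anonymous [2025] brought it to bandits by passing the autoregressive rewards of Bacchiocchi et al. [2024] through a filter $(1-B)^d$ with unknown $d\in(0,1/2)$. Their algorithm `ARLM-UCB` estimates $d$, inverts the filter, and widens its confidence sets to absorb the inversion error. Its regret bound (their Theorem 4.2) exceeds $\sqrt T$ by a factor $T^{2d}$. At $d=0.35$, the value used in their synthetic experiments, the bound is of order $T^{1.2}$.

We show that unknown long memory costs only logarithmic factors. The filter shifts the conditional mean of every action by the same amount, so the learner does not need to invert it. Predicting the next observation is enough. For this purpose the whole past can be compressed into $\mathcal O(p+\log^2T)$ linear features that do not depend on $d$.

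### 1.1 Original Contribution

Our main result is Theorem 4.2. Table 1 compares it with earlier bounds, where $m$ bounds the intercepts. Its leading term also improves on that of `AR-UCB`, which observes the autoregressive process directly.

| Result | Memory parameter | Leading term, up to logarithms |
|---|---|---|
| `ARLM-UCB` (Anonymous [2025]) | unknown, in $(0,1/2)$ | $(m+\sigma)p^2\sqrt n\,T^{1/2+2d}/(1-\Gamma)^2$ |
| `AR-UCB` (Bacchiocchi et al. [2024]) | $d=0$ | $(m+\sigma)p^{3/2}\sqrt{nT}/(1-\Gamma)^2$ |
| `FB-UCB` (Theorem 4.2) | unknown, in $(-1,1)$ | $\sigma p^{3/2}\sqrt{nT}/(1-\Gamma)$ |
| Lower bound (Theorem 4.3) | known | $\sigma\sqrt{nT}/(1-\Gamma)$ |

Table 1: Regret on the autoregressive rewards.

We also address the two directions that Anonymous [2025] leave open. The first is to evaluate policies on the observed rewards. For this criterion we identify the optimal policy and the minimax rate $\tilde\Theta(T^{1/2-d})$. The second is to add a moving-average part, which we cover when it is shared by the actions. Finally, we estimate $d$ at rate $\tilde{\mathcal O}(t^{-1/2})$ in finite samples under adaptive play. We do not claim that the power of $p$ or the logarithmic factors are optimal.

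### 1.2 Related Work

The closest works are the two in Table 1. From Bacchiocchi et al. [2024] we take the myopic benchmark and the passage from external to policy regret. Their passage loses a factor $p/(1-\Gamma)$, and our squared-error version loses $\sqrt p/(1-\Gamma)$. Other bandit models with memory assume sparse dependence (Qin et al. [2023]), a finite window (Liu and Jia [2026]), or geometric decay (Hwang et al. [2026]). Zhang et al. [2026] study the identification of fractional systems from one trajectory.

Our features build on classical ideas. Granger [1980] obtained long memory from Beta mixtures of geometric decays, and short exponential sums are known to approximate power laws (Beylkin and Monzón [2010]). Our filters are the gamma memories of de Vries and Principe [1992], placed at dyadic time scales. Regression on a fixed filter bank, in place of system identification, is the principle of spectral filtering (Hazan et al. [2017]).

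The confidence sets follow Abbasi-Yadkori et al. [2011], with a misspecification correction as in Zanette et al. [2020]. General contextual algorithms lose in the number of actions. With $D$ features per action, the external regret bounds of Foster and Rakhlin [2020] and Jin [2026] scale as $n\sqrt{DT}$ and $n^{3/4}\sqrt{DT}$.

## 2 Problem Formulation

This section gives the model (Section 2.1), the assumptions (Section 2.2), the notions of regret (Section 2.3), and the filters that we cover (Section 2.4).

**Notation.** We write $[\![b]\!]=\{1,\dots,b\}$ and $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$, and we set $0^0=1$. All reward sequences vanish at times $t\le0$. Filters are formal power series in the backshift $B$. In particular,
$$(1-B)^d=\sum_{j\ge0}\psi_j(d)B^j,\qquad \psi_j(d)=\prod_{i=1}^j\frac{i-1-d}{i}.$$
The total variation norm of a signed measure $\nu$ is $\|\nu\|$. The symbol $\tilde{\mathcal O}$ hides absolute constants and powers of $\log\frac{nT(1+m/\sigma)}{1-\Gamma}$. We take $T\ge2$ and $p\ge1$, since a model of order zero is a model of order one with zero slopes.

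### 2.1 Long-Memory Autoregressive Bandits

In round $t$ the learner picks $u_t\in\mathcal U=[\![n]\!]$. A latent reward is generated as
$$x_t=\langle\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle+\varepsilon_t,\qquad \mathbf z_{t-1}=(1,x_{t-1},\dots,x_{t-p})^\top, \tag{1}$$
where $\boldsymbol\phi(u)=(\phi_0(u),\dots,\phi_p(u))^\top$ is unknown. The $\varepsilon_t$ are i.i.d. and $\sigma^2$-subgaussian with $\sigma>0$, meaning that $\mathbb E e^{s\varepsilon_t}\le e^{s^2\sigma^2/2}$ for all $s\in\mathbb R$. The learner observes only
$$y_t=G(B)x_t,\qquad G(B)=\sum_{j\ge0}g_jB^j,\qquad g_0=1. \tag{2}$$
The filter $G$ is unknown, and we denote its inverse by $H(B)=\sum_jh_jB^j$.

The model of Anonymous [2025] is $G=(1-B)^d$ with $0<d<1/2$. Fractional integration, the usual ARFIMA convention for persistence, corresponds to $d<0$ in this notation. We treat both signs.

### 2.2 Assumptions

**Assumption 2.1.** (Non-negativity). $\phi_i(u)\ge0$ for all $u\in\mathcal U$ and $i\in[\![p]\!]$.

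**Assumption 2.2.** (Stability). $\sum_{i=1}^p\phi_i(u)\le\Gamma<1$ for all $u\in\mathcal U$.

**Assumption 2.3.** (Boundedness). $|\phi_0(u)|\le m$ for all $u\in\mathcal U$, where $m>0$.

**Assumption 2.4.** (Memory). The inverse filter factors as $H=AF$ with
$$A(B)=\sum_{j\ge0}a_jB^j,\qquad F(B)=1+\sum_{j\ge1}\Big(\int_{[0,1]}\xi^{j-1}\,\nu(\mathrm d\xi)\Big)B^j,$$
where $a_0=1$ and $\|\nu\|\le1$. Moreover, for some $S\ge1$ and some integer $\ell\ge0$,
$$\sum_{j<T}|g_j|\le S,\qquad \sum_{j\ge0}|a_j|\le S,\qquad \sum_{j>\ell}|a_j|\le\eta:=\frac1{ST^3}.$$

Unlike Anonymous [2025], we do not need the slopes to be bounded away from zero. Assumption 2.3 is the two-sided form that their analysis uses to bound $\|\boldsymbol\phi(u)\|_2$. Assumption 2.4 splits the filter into a short-memory factor $A$ and a long-memory factor $F$, and it includes their model by Theorem 2.6. The learner knows $p,m,\sigma,T,S$ and $\ell$. It does not know $\Gamma$.

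### 2.3 Policy and Regret

A policy $\pi$ chooses $u_t$ from past actions and observations, possibly with independent randomization. Let $(x_t^*)$ be driven by the same noise as $(x_t)$ through
$$x_t^*=\max_{u}\langle\boldsymbol\phi(u),\mathbf z^*_{t-1}\rangle+\varepsilon_t,\qquad \mathbf z^*_{t-1}=(1,x^*_{t-1},\dots,x^*_{t-p})^\top.$$
An agent who knows the parameters can follow this myopic policy $\pi^*$, since it recovers the latent rewards by applying $H$. Put $r_t=x_t^*-x_t$ and $w_j=g_0+\dots+g_j$.

**Theorem 2.5.** *(Optimal Policy) Under Assumptions 2.1 and 2.2, every policy satisfies $r_t\ge0$ for all $t$ and all noise realizations. Hence $\pi^*$ maximizes $\mathbb E\sum_{t\le T}x_t$. If all $w_j\ge0$, as is the case for $G=(1-B)^d$ with $d\le1$, then $\pi^*$ also maximizes $\mathbb E\sum_{t\le T}y_t$.*

Optimality for the latent rewards is Theorem 1 of Bacchiocchi et al. [2024]. We define the *latent regret* and, when all $w_j\ge0$, the *observed regret*:
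$$R(\pi,T)=\mathbb E\sum_{t=1}^Tr_t,\qquad R^y(\pi,T)=\mathbb E\sum_{t=1}^T(y_t^*-y_t)=\mathbb E\sum_{t=1}^Tw_{T-t}\,r_t,$$
where $y_t^*=G(B)x_t^*$.

Anonymous [2025] score the converted rewards $\hat x_t=\sum_{j<t}\psi_j(-\hat d_t)y_{t-j}$, where the learner chooses $\hat d_t$. Their criterion is
$$\hat R(\pi,T)=R(\pi,T)+\mathbb E\sum_{t=1}^T(x_t-\hat x_t), \tag{3}$$
and their exponent $1/2+2d$ comes from the term $R$.

Every upper bound on $R$ transfers to $\hat R$. Indeed, if $d\in[0,1/2]$ and $\hat d_t$ maximizes $\hat x_t$ over this interval, then $\hat x_t\ge x_t$ and so $\hat R\le R$. This also shows that $\hat R$ rewards overstatement, and we therefore take $R$ as the primary criterion. Section 4.4 controls the second term of (3) in absolute value with a consistent estimator.

### 2.4 On the Structure of the Memory Filter

**Theorem 2.6.** *(Admissible Filters) Assumption 2.4 holds in each of the following cases.*

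*(a) $G=(1-B)^d$ with $d\in(-1,1)$. One may take $\ell=0$ and $S=T$.*

*(b) $h_j=\int\xi^j\,\varpi(\mathrm d\xi)$ for an arbitrary probability measure $\varpi$ on $[0,1]$. One may again take $\ell=0$ and $S=T$.*

*(c) $G=(1-B)^d\,\Theta(B)$, where $d\in(-1,1)$ and $\Theta(B)=\prod_{i=1}^q(1-\zeta_iB)$ is a real polynomial with all $|\zeta_i|\le\bar\zeta<1$. One may take*
$$S=T\Big(\frac2{1-\bar\zeta}\Big)^q,\qquad \ell=\Big\lceil\frac{4\log(S^2T^3)}{1-\bar\zeta}\Big\rceil.$$

Case (b) is nonparametric. In case (c), a constant action produces an ARFIMA process with moving-average polynomial $\Theta$. All proofs are in Appendix A.

## 3 Algorithm

`FB-UCB` keeps one ridge regression per action, on features shared by all actions. Set
$$k=p+\ell,\qquad N=\lceil\log_2(2T)\rceil,\qquad M=\lceil\log_2(S^2T^3)\rceil,\qquad \mathcal G=\{1,2^{-1},\dots,2^{-N}\}.$$
Let $\operatorname{bin}(l;i,\gamma)=\binom il\gamma^l(1-\gamma)^{i-l}$ for $0\le l\le i$, and let it be zero otherwise. For $\gamma\in\mathcal G$ and $0\le l<M$, define
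$$s_t(\gamma,l)=\sum_{i\ge0}\operatorname{bin}(l;i,\gamma)\,y_{t-k-i}.$$
By Pascal's rule, each of these sums is updated in constant time:
$$\begin{aligned}s_t(\gamma,0)&=(1-\gamma)s_{t-1}(\gamma,0)+y_{t-k},\\ s_t(\gamma,l)&=(1-\gamma)s_{t-1}(\gamma,l)+\gamma s_{t-1}(\gamma,l-1)\qquad(l\ge1).\end{aligned} \tag{4}$$
The feature vector is
$$\mathbf v_t=\big(m,\ y_t,\dots,y_{t-k+1},\ (s_t(\gamma,l))_{\gamma,l}\big)^\top\in\mathbb R^D,\qquad D=1+k+(N+1)M.$$
With $\lambda=\sigma^2/(4S^2)$ and $e_t=4\eta\sum_{s<t}|y_s|$, the exploration coefficient is
$$\beta_t(u)=\sigma\sqrt D+\sqrt t\,e_t+\sigma\sqrt{2\log(nT^3)+\log\det(\mathbf V_t(u)/\lambda)}. \tag{5}$$

**Algorithm `FB-UCB`**

1. **Input:** $p,m,\sigma,T,S,\ell$.
2. **Initialize:** $\mathbf v_0=(m,0,\dots,0)^\top$, and $\mathbf V_0(u)=\lambda\mathbf I_D$, $\mathbf b_0(u)=\hat{\boldsymbol\theta}_0(u)=\mathbf 0$ for all $u$.
3. **For** $t\in[\![T]\!]$:
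   - Play $u_t\in\arg\max_u\ \langle\hat{\boldsymbol\theta}_{t-1}(u),\mathbf v_{t-1}\rangle+\beta_{t-1}(u)\|\mathbf v_{t-1}\|_{\mathbf V_{t-1}(u)^{-1}}$ and observe $y_t$.
   - Set $\mathbf V_t(u)=\mathbf V_{t-1}(u)+\mathbf v_{t-1}\mathbf v_{t-1}^\top\mathbb 1_{\{u=u_t\}}$ and $\mathbf b_t(u)=\mathbf b_{t-1}(u)+\mathbf v_{t-1}y_t\mathbb 1_{\{u=u_t\}}$.
   - Set $\hat{\boldsymbol\theta}_t(u)=\mathbf V_t(u)^{-1}\mathbf b_t(u)$, and form $\mathbf v_t$ using (4).

With rank-one updates, the algorithm stores $\mathcal O(nD^2)$ numbers and uses $\mathcal O(nD^2)$ arithmetic operations per round. In cases (a) and (b) of Theorem 2.6, $D=\mathcal O(p+\log^2T)$.

## 4 Regret Analysis

We first show that the regressions are accurate (Section 4.1). We then bound the regret from above (Section 4.2) and from below (Section 4.3), and return to the estimation of $d$ (Section 4.4).

### 4.1 Concentration Inequality for the Parameter Vectors

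Since $x_t=H(B)y_t$, we have $y_t=\mu_t(u_t)+\varepsilon_t$ with
$$\mu_t(u)=\langle\boldsymbol\phi(u),\mathbf z_{t-1}\rangle-\sum_{j\ge1}h_jy_{t-j}.$$
The last sum is the same for all actions. The instantaneous *external regret* therefore has two equal expressions:
$$\rho_t:=\max_u\langle\boldsymbol\phi(u)-\boldsymbol\phi(u_t),\mathbf z_{t-1}\rangle=\max_u\mu_t(u)-\mu_t(u_t). \tag{6}$$

**Theorem 4.1.** *(Linearization and Concentration) Under Assumptions 2.1–2.4, there are deterministic vectors $\boldsymbol\theta(u)\in\mathbb R^D$ with $\|\boldsymbol\theta(u)\|_\infty\le2S$ such that, on every trajectory,*
$$|\mu_t(u)-\langle\boldsymbol\theta(u),\mathbf v_{t-1}\rangle|\le e_t\qquad\text{for all }u\in\mathcal U,\ t\in[\![T]\!]. \tag{7}$$
*With probability at least $1-T^{-3}$,*
$$\|\hat{\boldsymbol\theta}_t(u)-\boldsymbol\theta(u)\|_{\mathbf V_t(u)}\le\beta_t(u)\qquad\text{for all }u\in\mathcal U,\ 0\le t\le T. \tag{8}$$

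The radius of `ARLM-UCB` contains an error term of order $t^d$. Its counterpart in (5) is $\sqrt t\,e_t$, which is of order $T^{-3/2}$ up to logarithms.

### 4.2 Regret Bound

Define
$$X=\frac{m+\sigma\sqrt{2\log(2T^4)}}{1-\Gamma},\qquad L=\log\frac{5nT^6S^4X^2}{\sigma^2},$$
$$C_2=\frac{6\sigma DL\sqrt{pn}}{1-\Gamma},\qquad C_\infty=\frac{6pnXDL}{1-\Gamma}.$$

**Theorem 4.2.** *(Regret Bound) Under Assumptions 2.1–2.4, with probability at least $1-2T^{-3}$,* `FB-UCB` *satisfies*
$$\sum_{t=1}^T\alpha_tr_t\le C_2\|\boldsymbol\alpha\|_2+C_\infty\|\boldsymbol\alpha\|_\infty\qquad\text{for all }\boldsymbol\alpha\in[0,\infty)^T. \tag{9}$$
*Moreover, $R(\texttt{FB-UCB},T)\le C_2\sqrt T+2C_\infty$.*

*In particular, let $G=(1-B)^d$ and run the algorithm with $\ell=0$ and $S=T$. Then, uniformly over $d\in(-1,1)$,*
$$R(\texttt{FB-UCB},T)=\tilde{\mathcal O}\left(\frac{\sigma p^{3/2}\sqrt{nT}}{1-\Gamma}+\frac{(m+\sigma)np^2}{(1-\Gamma)^2}\right), \tag{10}$$
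*and, uniformly over $d\in(-1,1/2]$,*
$$R^y(\texttt{FB-UCB},T)=\tilde{\mathcal O}\left(\frac{\sigma p^{3/2}\sqrt n\,T^{1/2-d}}{1-\Gamma}+\frac{(m+\sigma)np^2\,T^{\max\{0,-d\}}}{(1-\Gamma)^2}\right). \tag{11}$$

For $d\in[0,1/2]$, the choice of $\hat d_t$ in Section 2.3 gives (10) for $\hat R$ as well. Combined with the trivial bound $R\le2XT$, the bound (10) is at most that of `AR-UCB` at every horizon, up to logarithms. It holds unchanged in case (b) of Theorem 2.6. In case (c), the leading term is still of order $\sqrt{nT}$ up to logarithms, with a factor polynomial in $q$ and $1/(1-\bar\zeta)$.

### 4.3 Lower Bound

**Theorem 4.3.** *(Lower Bound) Let $n\ge2$ and $T\ge\max\{2p/(1-\Gamma),\,n\sigma^2/m^2\}$, and let the noise be $\mathcal N(0,\sigma^2)$. For every filter $G$ and every policy $\pi$, which may depend on $G$,*
$$\sup_{\boldsymbol\phi}R(\pi,T)\ge\frac{\sigma\sqrt{nT}}{32(1-\Gamma)}.$$
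*If $G=(1-B)^d$ with $d\in(-1,1/2]$, then also*
$$\sup_{\boldsymbol\phi}R^y(\pi,T)\ge\frac{\sigma\sqrt n\,T^{1/2-d}}{128e^3(1-\Gamma)}.$$
*Both suprema range over parameters satisfying Assumptions 2.1–2.3.*

All slopes in the hard instances equal $\Gamma/p$. The bounds therefore remain valid under any feasible positive lower bound on the slopes, as imposed by Anonymous [2025].

### 4.4 On the Convergence of the Fractional Differencing Rate Estimate

Low regret keeps the latent rewards near a constant level on average. The growth of partial sums of $y_t$ then reveals $d$. For $t\ge2$, put $t'=\lfloor t/2\rfloor$ and
$$Y_t=\sum_{s=1}^t(t-s+1)y_s,\qquad Q_t(d)=\prod_{i=t'}^{t-1}\frac{i+2-d}{i},$$
with $Y_1=y_1$. If $Y_{t'}>0$, let $\hat d_t$ minimize $|Q_t(d')-Y_t/Y_{t'}|$ over $d'\in[0,1/2]$. Otherwise, and for $t=1$, let $\hat d_t=0$.

**Theorem 4.4.** *(Finite-Sample Convergence) Suppose that Assumptions 2.1–2.3 hold, that $G=(1-B)^d$ with $d\in[0,1/2]$, and that $m_0:=\max_u\phi_0(u)>0$. Run* `FB-UCB` *with $\ell=0$ and $S=T$. With probability at least $1-3T^{-3}$,*
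$$|\hat d_t-d|\le\frac{96}{m_0}\Big(\frac{C_2}{\sqrt t}+\frac{C_\infty}t\Big)\qquad\text{for all }2\le t\le T. \tag{12}$$
*Moreover, with $\Lambda=\log(eT)$ and $t_0=(192\Lambda C_2/m_0)^2+192\Lambda C_\infty/m_0$,*
$$\mathbb E\sum_{t=1}^T|\hat x_t-x_t|\le\frac{192\Lambda X}{m_0}\big(2C_2\sqrt T+\Lambda C_\infty\big)+X\big(2t_0^{3/2}+3\big). \tag{13}$$

The quantities $X,C_2,C_\infty$ and $t_0$ are polylogarithmic in $T$. So $\hat R$ grows at most as $\sqrt T$, up to logarithms, with this consistent estimator too. Unlike (10), this bound depends on $m_0$.

## 5 Conclusion

Up to logarithms, the minimax regret of LM-ARBs is of order $\sqrt T$ on the latent rewards and $T^{1/2-d}$ on the observed rewards. One efficient algorithm attains both rates without knowing $d$, with the optimal leading dependence on $n$, $\sigma$ and $\Gamma$. Our analysis does not determine the optimal dependence on $p$. It also does not cover memory or moving-average parameters that change with the action.

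## References

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. In *NeurIPS*, 2011.

Anonymous. Long-memory autoregressive bandits. Manuscript submitted to NeurIPS, 2025.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32, 2002.

F. Bacchiocchi, G. Genalti, D. Maran, M. Mussi, M. Restelli, N. Gatti, and A. M. Metelli. Autoregressive bandits. In *AISTATS*, 2024.

G. Beylkin and L. Monzón. Approximation by exponential sums revisited. *Applied and Computational Harmonic Analysis*, 28, 2010.

B. de Vries and J. C. Principe. The gamma model: a new neural model for temporal processing. *Neural Networks*, 5, 1992.

D. J. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. In *ICML*, 2020.

C. W. J. Granger. Long memory relationships and the aggregation of dynamic models. *Journal of Econometrics*, 14, 1980.

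C. W. J. Granger and R. Joyeux. An introduction to long-memory time series models and fractional differencing. *Journal of Time Series Analysis*, 1, 1980.

E. Hazan, K. Singh, and C. Zhang. Learning linear dynamical systems via spectral filtering. In *NeurIPS*, 2017.

J. R. M. Hosking. Fractional differencing. *Biometrika*, 68, 1981.

T. Hwang, H. Choi, H. Ann, and M. Oh. Block optimism for nonstationary bandits with latent linear dynamics. arXiv:2610.00911, 2026.

T. Jin. Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170, 2026.

A. Kontorovich. Concentration in unbounded metric spaces and algorithmic stability. In *ICML*, 2014.

J. Liu and H. Jia. Bellman-centric learning: near-optimal regret for linear bandits with memory. arXiv:2610.05659, 2026.

Y. Qin, Y. Li, F. Pasqualetti, M. Fazel, and S. Oymak. Stochastic contextual bandits with long horizon rewards. In *AAAI*, 2023.

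A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *ICML*, 2020.

X. Zhang, Z. Zhang, Z. Zhao, S. Tu, G. Qu, Y. Nakahira, and P. Bogdan. Learning fractional-order dynamics from a single trajectory. arXiv:2609.18127, 2026.

## A Omitted Proofs

Throughout, $\kappa_j=\Gamma^{\lceil j/p\rceil}$ for $j\ge0$, so that
$$\sum_{j\ge0}\kappa_j=1+\frac{p\Gamma}{1-\Gamma}\le\frac p{1-\Gamma}. \tag{14}$$

### A.1 Proof of Theorem 2.5

*Proof.* For vectors with first coordinate $1$, let $\mathcal T(\mathbf z)=\max_u\langle\boldsymbol\phi(u),\mathbf z\rangle$. This map is nondecreasing in each remaining coordinate, and
$$|\mathcal T(\mathbf z)-\mathcal T(\mathbf z')|\le\Gamma\|\mathbf z-\mathbf z'\|_\infty. \tag{15}$$
We have $r_t=\mathcal T(\mathbf z_{t-1}^*)-\mathcal T(\mathbf z_{t-1})+\rho_t$, where $\rho_t\ge0$ is defined in (6). Induction gives $r_t\ge0$, and then (15) gives
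$$0\le r_t\le\rho_t+\Gamma\max_{i\in[\![p]\!]}r_{t-i}. \tag{16}$$
Summing (2) yields $\sum_{t\le T}y_t=\sum_{t\le T}w_{T-t}x_t$, which proves the claim about observed rewards. For $G=(1-B)^d$, the weights are $w_j=\psi_j(d-1)=\prod_{i=1}^j(1-d/i)$, which are non-negative when $d\le1$. □

### A.2 Proof of Theorem 2.6

*Proof.* (a) Let $\xi$ have the $\mathrm{Beta}(1+d,1-d)$ law. For $j\ge1$,
$$h_j=\psi_j(-d)=d\prod_{i=0}^{j-2}\frac{1+d+i}{2+i}=d\,\mathbb E\,\xi^{j-1}.$$
Take $A=1$ and let $\nu$ be $d$ times this law. Since $|i-1-d|\le i$ for $i\ge1$, we have $|g_j|\le1$.

(b) Take $A=1$ and $\nu(\mathrm d\xi)=\xi\,\varpi(\mathrm d\xi)$. The $w_j$ are the coefficients of $1/((1-B)H)$. Hence $w_0=1$ and $w_j=\sum_{i=1}^j(h_{i-1}-h_i)w_{j-i}$ for $j\ge1$. The differences $h_{i-1}-h_i$ are non-negative and sum to at most $1$. By induction $w_j\in[0,1]$, and so $|g_j|=|w_j-w_{j-1}|\le1$.

(c) Take $F=(1-B)^{-d}$ as in (a), and $A=1/\Theta$. The absolute coefficients of $\Theta$ sum to at most $2^q$, so $\sum_{j<T}|g_j|\le2^qT\le S$.

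Each $|a_j|$ is at most the $j$-th coefficient of $(1-\bar\zeta B)^{-q}$. For $\tau=1+(1-\bar\zeta)/2$ we have $1-\bar\zeta\tau\ge(1-\bar\zeta)/2$, and hence $\sum_j|a_j|\tau^j\le S$. This bounds $\sum_j|a_j|$. Since $\log\tau\ge(1-\bar\zeta)/4$, it also gives $\sum_{j>\ell}|a_j|\le S\tau^{-\ell}\le\eta$. □

### A.3 Proof of Theorem 4.1

We first show that the filter bank reproduces every geometric decay.

**Lemma A.1.** *(Geometric Kernels) There are measurable maps $\gamma:[0,1]\to\mathcal G$ and $\vartheta:[0,1]\to[0,1]$ such that*
$$\Big|\xi^i-\sum_{l<M}\operatorname{bin}(l;i,\gamma(\xi))\,\vartheta(\xi)^l\Big|\le2^{-M}\qquad\text{for all }\xi\in[0,1],\ 0\le i\le T.$$

*Proof.* Let $\gamma$ be the smallest element of $\mathcal G$ with $\gamma\ge1-\xi$, and let $\vartheta=1-(1-\xi)/\gamma$. Then $\xi=1-\gamma+\gamma\vartheta$, so the binomial theorem gives $\xi^i=\sum_l\operatorname{bin}(l;i,\gamma)\vartheta^l$.

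If $\gamma>2^{-N}$, then $1-\xi>\gamma/2$ and $\vartheta<1/2$. The terms with $l\ge M$ thus sum to at most $2^{-M}$. If $\gamma=2^{-N}$, they sum to at most
$$\mathbb P(\mathrm{Binomial}(i,\gamma)\ge M)\le\binom iM\gamma^M\le(T2^{-N})^M\le2^{-M}.\qquad\square$$

We also use Theorem 1 of Abbasi-Yadkori et al. [2011], in the following form.

**Lemma A.2.** *(Self-Normalized Bound) Let $(\mathcal F_t)$ be a filtration. Let $\mathbf a_t\in\mathbb R^D$ be $\mathcal F_{t-1}$-measurable, and let $\varepsilon_t$ be $\mathcal F_t$-measurable and $\sigma^2$-subgaussian given $\mathcal F_{t-1}$. Put $\mathbf V_t=\lambda\mathbf I+\sum_{s\le t}\mathbf a_s\mathbf a_s^\top$ with $\lambda>0$. With probability at least $1-\delta$, for all $t\ge0$,*
$$\Big\|\sum_{s\le t}\mathbf a_s\varepsilon_s\Big\|_{\mathbf V_t^{-1}}^2\le\sigma^2\big(2\log(1/\delta)+\log\det(\mathbf V_t/\lambda)\big).$$

*Proof of Theorem 4.1.* Fix $u$ and let $\Phi(B)=1-\sum_{i=1}^p\phi_i(u)B^i$. Its absolute coefficients sum to at most $2$. Write $\Phi H=1+\sum_{j\ge1}c_jB^j$. Substituting $x_{t-i}=H(B)y_{t-i}$ in the definition of $\mu_t(u)$ gives
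$$\mu_t(u)=\phi_0(u)-\sum_{j=1}^{t-1}c_jy_{t-j}. \tag{17}$$

Let $P=\Phi\cdot\sum_{j\le\ell}a_jB^j=\sum_{s=0}^kP_sB^s$, so that $\sum_s|P_s|\le2S$. Let $\tilde c_j$ be the coefficients of $PF$. Every coefficient of $F$ has modulus at most $1$. Hence $|\tilde c_j|\le2S$ and $|c_j-\tilde c_j|\le2\eta$.

Beyond lag $k$, the coefficients of $PF$ are again moments of a measure. For $i\ge0$,
$$\tilde c_{k+1+i}=\int\xi^i\,\nu_u(\mathrm d\xi),\qquad \nu_u(\mathrm d\xi):=\Big(\sum_{s=0}^kP_s\xi^{k-s}\Big)\nu(\mathrm d\xi),\qquad\|\nu_u\|\le2S.$$
Define
$$\boldsymbol\theta(u)=\left(\frac{\phi_0(u)}m,\ -\tilde c_1,\dots,-\tilde c_k,\ \Big(-\int_{\{\xi:\,\gamma(\xi)=\gamma\}}\vartheta(\xi)^l\,\nu_u(\mathrm d\xi)\Big)_{\gamma,l}\right)^\top.$$
All entries have modulus at most $2S$. In $\langle\boldsymbol\theta(u),\mathbf v_{t-1}\rangle$, the constant term is $\phi_0(u)$, and the coefficient of $y_{t-j}$ is $-\tilde c_j$ for $j\le k$. For $j=k+1+i<t$, the coefficient is
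$$-\int\sum_{l<M}\operatorname{bin}(l;i,\gamma(\xi))\,\vartheta(\xi)^l\,\nu_u(\mathrm d\xi).$$
By Lemma A.1, this is within $2S2^{-M}\le2\eta$ of $-\tilde c_j$. Comparison with (17) proves (7).

For (8), put $\mathbf a_s=\mathbf v_{s-1}\mathbb 1_{\{u_s=u\}}$, $o_s=\mu_s(u)-\langle\boldsymbol\theta(u),\mathbf v_{s-1}\rangle$ and $\mathbf V=\mathbf V_t(u)$. Then
$$\mathbf V\big(\hat{\boldsymbol\theta}_t(u)-\boldsymbol\theta(u)\big)=-\lambda\boldsymbol\theta(u)+\sum_{s\le t}\mathbf a_so_s+\sum_{s\le t}\mathbf a_s\varepsilon_s.$$
We bound the $\mathbf V^{-1}$-norm of each term on the right.

- The first is at most $\sqrt\lambda\|\boldsymbol\theta(u)\|_2\le\sigma\sqrt D$.
- For any vector $\mathbf f$, Cauchy–Schwarz and $|o_s|\le e_t$ give $\sum_s\langle\mathbf f,\mathbf a_s\rangle o_s\le\|\mathbf f\|_{\mathbf V}\sqrt t\,e_t$. By duality, the second is at most $\sqrt t\,e_t$.
- The third is bounded by Lemma A.2, with the filtration generated by the noise and $\delta=1/(nT^3)$.

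A union bound over $u$ finishes the proof. □

### A.4 Proof of the Upper Regret Bound

**Lemma A.3.** *(Bounded Rewards) Let $\tilde X=(m+\max_{t\le T}|\varepsilon_t|)/(1-\Gamma)$. For every policy, every $u$ and every $t\le T$, the quantities $|x_t|$, $|x_t^*|$ and $|\langle\boldsymbol\phi(u),\mathbf z_{t-1}\rangle|$ are at most $\tilde X$. Also, $\mathbb P(\tilde X>X)\le T^{-3}$ and $\mathbb E\tilde X^2\le X^2$.*

*Proof.* The first claim follows by induction from $m+\Gamma\tilde X+\max_t|\varepsilon_t|=\tilde X$. The tail bound $\mathbb P(\max_t\varepsilon_t^2>s)\le2Te^{-s/(2\sigma^2)}$ gives the second. Integrating it, capped at $1$, gives
$$\mathbb E\max_t\varepsilon_t^2\le2\sigma^2(1+\log(2T))\le2\sigma^2\log(2T^4).$$
Minkowski's inequality then gives the third. □

**Lemma A.4.** *(External-to-Policy Regret Bound in Two Norms) Suppose that $\rho_t\le\rho_t'+\rho_t''$ for $t\in[\![T]\!]$, with $\rho'_t,\rho''_t\ge0$. Then, for every $\boldsymbol\alpha\in[0,\infty)^T$,*
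$$\sum_{t=1}^T\alpha_tr_t\le\frac{\sqrt p\,\|\boldsymbol\alpha\|_2\|\boldsymbol\rho'\|_2+p\,\|\boldsymbol\alpha\|_\infty\|\boldsymbol\rho''\|_1}{1-\Gamma}.$$

*Proof.* Fix the trajectory. Give each $t\ge1$ a parent in $\{t-p,\dots,t-1\}$ at which $r$ is largest. For $s,t\in[\![T]\!]$, let $K_{ts}=\Gamma^j$ if $s$ is the $j$-th ancestor of $t$, counting $t$ as its own $0$-th ancestor. Let $K_{ts}=0$ otherwise. Iterating (16) until a non-positive time is reached gives $r_t\le\sum_sK_{ts}\rho_s$.

Each row of $K$ sums to at most $1/(1-\Gamma)$. Going from $t$ to $s$ takes at least $\lceil(t-s)/p\rceil$ steps, so $K_{ts}\le\kappa_{t-s}$ for $s\le t$. By (14), each column sums to at most $p/(1-\Gamma)$.

The column bound handles $\boldsymbol\rho''$. For $\boldsymbol\rho'$, Cauchy–Schwarz gives
$$\sum_{t,s}K_{ts}\alpha_t\rho_s'\le\Big(\sum_{t,s}K_{ts}\alpha_t^2\Big)^{1/2}\Big(\sum_{t,s}K_{ts}(\rho_s')^2\Big)^{1/2}\le\frac{\sqrt p}{1-\Gamma}\|\boldsymbol\alpha\|_2\|\boldsymbol\rho'\|_2.\qquad\square$$

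*Proof of Theorem 4.2.* Work on the event where (8) holds and $\tilde X\le X$. It has probability at least $1-2T^{-3}$.

**Confidence widths.** On this event $|y_t|\le SX$. Hence $e_t\le4XT^{-2}$, and every feature has modulus at most $TSX$. The AM–GM inequality for the eigenvalues gives
$$\log\det(\mathbf V_t(u)/\lambda)\le D\log(1+4T^3S^4X^2/\sigma^2).$$
Since $X\ge\sigma$ and $D\ge11$, it follows that $2\log(nT^3)+\log\det(\mathbf V_t(u)/\lambda)\le DL$. As $L\ge1$,
$$\beta_t(u)\le2\sigma\sqrt{DL}+4XT^{-3/2}.$$
Let $\omega_t=\|\mathbf v_{t-1}\|_{\mathbf V_{t-1}(u_t)^{-1}}$. Round $t$ multiplies the determinant for action $u_t$ by $1+\omega_t^2$ and leaves the others unchanged. Using $\min\{1,a\}\le2\log(1+a)$ for $a\ge0$, we get
$$\sum_{t=1}^T\min\{1,\omega_t^2\}\le2\sum_u\log\det(\mathbf V_T(u)/\lambda)\le2nDL. \tag{18}$$

**External regret.** By (7) and (8), the index of each action $u$ is at least $\mu_t(u)-e_t$. The index of $u_t$ is at most $\mu_t(u_t)+e_t+2\beta_{t-1}(u_t)\omega_t$. Thus (6) gives $\rho_t\le2\beta_{t-1}(u_t)\omega_t+2e_t$. Lemma A.3 also gives $\rho_t\le2X$. Using the first bound when $\omega_t\le1$ and the second otherwise, we obtain $\rho_t\le\rho_t'+\rho_t''$ with
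$$\rho_t'=4\sigma\sqrt{DL}\min\{1,\omega_t\},\qquad\rho_t''=2X\mathbb 1_{\{\omega_t>1\}}+16XT^{-3/2}.$$
By (18),
$$\|\boldsymbol\rho'\|_2\le6\sigma DL\sqrt n,\qquad\|\boldsymbol\rho''\|_1\le4XnDL+16X\le6XnDL.$$
Lemma A.4 now proves (9).

**Expected regret.** Fix a deterministic $\boldsymbol\alpha\ge0$. We always have $r_t\le2\tilde X$. By Cauchy–Schwarz and Lemma A.3, the complement of our event contributes at most $2T\|\boldsymbol\alpha\|_\infty X\sqrt{2T^{-3}}\le C_\infty\|\boldsymbol\alpha\|_\infty$ to the expectation. Hence
$$\mathbb E\sum_t\alpha_tr_t\le C_2\|\boldsymbol\alpha\|_2+2C_\infty\|\boldsymbol\alpha\|_\infty. \tag{19}$$
Taking $\alpha_t=1$ bounds $R$. For $\ell=0$ and $S=T$ we have $DL=\tilde{\mathcal O}(p)$, which gives (10).

**Observed regret.** Let $d\in(-1,1/2]$. We have $|\log(1-a)+a|\le a^2$ on $[-1,1/2]$, and $0\le\sum_{i=1}^j1/i-\log(j+1)\le1$. Applied to $w_j=\prod_{i=1}^j(1-d/i)$, these give $|\log w_j+d\log(j+1)|\le1+\sum_{i\ge1}i^{-2}<3$. That is,
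$$e^{-3}(j+1)^{-d}\le w_j\le e^3(j+1)^{-d}. \tag{20}$$
For $\alpha_t=w_{T-t}$, it follows that $\|\boldsymbol\alpha\|_\infty\le e^3T^{\max\{0,-d\}}$ and
$$\|\boldsymbol\alpha\|_2^2\le e^6\sum_{j=1}^T\frac{j^{1-2d}}j\le e^6T^{1-2d}\log(eT).$$
Substitution in (19) proves (11). □

### A.5 Proof of Theorem 4.3

*Proof.* We apply the change of measure of Auer et al. [2002] to each round separately. Let $\Delta=\frac\sigma2\sqrt{n/T}\le m$, and set all slopes to $\Gamma/p$. Under $\mathbb P_0$ all intercepts equal $m-\Delta$. Under $\mathbb P_a$, for $a\in[\![n]\!]$, the intercept of action $a$ is raised to $m$.

Given the past and $u_t$, the observation $y_t$ is Gaussian with variance $\sigma^2$. Its means under $\mathbb P_a$ and $\mathbb P_0$ differ by $\Delta\mathbb 1_{\{u_t=a\}}$. If $T_a$ counts the plays of $a$, the chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=\Delta^2\mathbb E_0T_a/(2\sigma^2)$. By the inequalities of Pinsker and Jensen, for each $t\le T$,
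$$\frac1n\sum_a\mathbb P_a(u_t=a)\le\frac1n+\frac\Delta{2\sigma}\sqrt{\frac Tn}\le\frac34.$$

Under $\mathbb P_a$ we have $r_t=\Delta\mathbb 1_{\{u_t\ne a\}}+\frac\Gamma p\sum_{i=1}^pr_{t-i}$. So $\bar r_t=\frac1n\sum_a\mathbb E_ar_t$ satisfies $\bar r_t\ge\frac\Delta4+\frac\Gamma p\sum_{i=1}^p\bar r_{t-i}$. Induction gives
$$\bar r_t\ge\frac{\Delta(1-\kappa_t)}{4(1-\Gamma)}.$$
For $t\ge T/2\ge p/(1-\Gamma)$ we have $\kappa_t\le e^{-1}$, and therefore
$$\bar r_t\ge\frac{\sigma\sqrt{n/T}}{16(1-\Gamma)}. \tag{21}$$
There are at least $T/2$ such rounds, and all $r_t$ are non-negative. This proves the first bound.

For the second, let $J=\lfloor T/2\rfloor+1$. By (20), the rounds $t\ge T/2$ carry total weight
$$\sum_{j<J}w_j\ge e^{-3}\sum_{i=1}^Ji\,J^{-1-d}\ge\frac{J^{1-d}}{2e^3}\ge\frac{T^{1-d}}{8e^3}.$$
Multiplying by (21) completes the proof. □

### A.6 Proof of Theorem 4.4

**Lemma A.5.** *(Level of the Optimal Process) Suppose that $m_0>0$, and let $\bar x=\mathbb Ex_T^*$. Then $\bar x\ge m_0$. For each fixed $\boldsymbol\alpha\in[0,\infty)^T$, with probability at least $1-T^{-4}$,*
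$$\Big|\sum_s\alpha_s(x_s^*-\bar x)\Big|\le C_2\|\boldsymbol\alpha\|_2+C_\infty\|\boldsymbol\alpha\|_\infty.$$

*Proof.* If $\phi_0(u_0)=m_0$, then $\mathbb Ex_t^*\ge m_0+\sum_i\phi_i(u_0)\mathbb Ex_{t-i}^*$. By induction, $\mathbb Ex_t^*\ge m_0$ for all $t\ge1$.

Next, restart the optimal recursion from zero lags after time $T-s$, keeping the same noise. Its value at time $T$ has the law of $x_s^*$. By (15), that value differs from $x_T^*$ by at most $\kappa_s\tilde X$. Hence $|\mathbb Ex_s^*-\bar x|\le\kappa_sX$, and (14) gives
$$\sum_s\alpha_s|\mathbb Ex_s^*-\bar x|\le C_\infty\|\boldsymbol\alpha\|_\infty.$$

It remains to bound the fluctuations of $Z=\sum_s\alpha_sx_s^*$. We use the symmetrization argument of Kontorovich [2014]. By (15), $x^*_{s+j}$ is $\kappa_j$-Lipschitz in $\varepsilon_s$. So $Z$ is Lipschitz in $\varepsilon_s$ with constant $\chi_s=\sum_{j=0}^{T-s}\kappa_j\alpha_{s+j}$. The triangle inequality and (14) give $\|\boldsymbol\chi\|_2\le p\|\boldsymbol\alpha\|_2/(1-\Gamma)$.

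Given the earlier noise, the $s$-th Doob martingale increment of $Z$ has the form $f(\varepsilon_s)-\mathbb Ef(\varepsilon_s)$, where $f$ is $\chi_s$-Lipschitz. Let $\varepsilon_s'$ be an independent copy of $\varepsilon_s$. For real $a$, Jensen's inequality and symmetry give
$$\mathbb Ee^{a(f(\varepsilon_s)-\mathbb Ef(\varepsilon_s))}\le\mathbb E\cosh\big(a(f(\varepsilon_s)-f(\varepsilon_s'))\big)\le\mathbb E\cosh\big(a\chi_s(\varepsilon_s-\varepsilon_s')\big)\le e^{a^2\chi_s^2\sigma^2}.$$
By the Chernoff bound, $|Z-\mathbb EZ|\le2\sigma\|\boldsymbol\chi\|_2\sqrt L$ except with probability $2e^{-L}\le T^{-4}$. Since $D\ge p$, this deviation is at most $C_2\|\boldsymbol\alpha\|_2$. □

*Proof of Theorem 4.4.* Fix $t\le T$. We have $Y_t=(1-B)^{d-2}x_t=\sum_{s\le t}\alpha_sx_s$, where $\alpha_s=\psi_{t-s}(d-2)$ for $s\le t$ and $\alpha_s=0$ afterwards. These weights are non-negative, and the largest is $\alpha_1$. Their sum is
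$$W_t=\psi_{t-1}(d-3)=\prod_{i=1}^{t-1}\frac{i+2-d}i=\alpha_1\frac{t+1-d}{2-d}\ge\frac{t\alpha_1}2.$$
Thus $\|\boldsymbol\alpha\|_\infty\le2W_t/t$ and $\|\boldsymbol\alpha\|_2\le2W_t/\sqrt t$.

Combine (9) with Lemma A.5 and a union bound over $t$. With probability at least $1-3T^{-3}$, for all $t\le T$,
$$\Big|\frac{Y_t}{\bar xW_t}-1\Big|\le\delta_t:=\frac4{m_0}\Big(\frac{C_2}{\sqrt t}+\frac{C_\infty}t\Big).$$

**Estimation error.** Let $t\ge2$. If $\delta_t>1/6$, then (12) is trivial. Otherwise $\delta_{t'}\le3\delta_t\le1/2$, so $Y_t$ and $Y_{t'}$ are positive. We have $W_t/W_{t'}=Q_t(d)$, and $|\log(1+a)|\le2|a|$ for $|a|\le1/2$. Therefore
$$|\log(Y_t/Y_{t'})-\log Q_t(d)|\le8\delta_t.$$
The number $Q_t(\hat d_t)$ is the projection of $Y_t/Y_{t'}$ onto an interval containing $Q_t(d)$. Hence $|\log Q_t(\hat d_t)-\log Q_t(d)|\le8\delta_t$ as well. On $[0,1/2]$,
$$-(\log Q_t)'(d')=\sum_{i=t'}^{t-1}\frac1{i+2-d'}\ge\frac{t/2}{t+1}\ge\frac13.$$
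So $|\hat d_t-d|\le24\delta_t$, which is (12).

**Conversion error.** Let $\epsilon=|\hat d_t-d|\le1/2$. We have $\hat x_t=\sum_{j<t}\psi_j(d-\hat d_t)x_{t-j}$ and $|\psi_j(\pm\epsilon)|\le\psi_j(-\epsilon)$. In particular $\hat x_1=x_1$, and in general
$$|\hat x_t-x_t|\le\tilde X\sum_{j=1}^{t-1}\psi_j(-\epsilon)=\tilde X\Big(\prod_{i=1}^{t-1}\big(1+\tfrac\epsilon i\big)-1\Big)\le\tilde X\big((et)^\epsilon-1\big).$$
Our event includes $\tilde X\le X$, by the proof of Theorem 4.2. We split the expected sum into three parts.

- On the event, the rounds $t\le t_0$ contribute at most $Xt_0\sqrt{et_0}\le2Xt_0^{3/2}$.
- On the event, for $t>t_0$, (12) gives $\epsilon\Lambda\le1$, so the error is at most $2X\Lambda\epsilon$. Summing (12) over these rounds gives the first term of (13).
- By Cauchy–Schwarz, the complement of the event contributes at most $T\sqrt{eT}\,X\sqrt{3T^{-3}}\le3X$.

Adding the three parts proves (13). □
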